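\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tval}{\mathsf T^{\mathrm{val}}_\eps}
\newcommand{\Tline}{\mathsf T^{\mathrm{line}}_\eps}
\newcommand{\Cl}{\mathcal C^{\mu}_{d,L,R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\title{Product Lower Bounds For Gradient-Free\\
Convex Optimization At Arbitrarily High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

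\begin{abstract}
We bound the number of exact function values needed to minimize an
$L$-smooth, $\mu$-strongly convex function on $\R^d$ whose minimizer has norm
at most $R$. Let $\kappa=L/\mu\ge2$, with $\mu=0$ allowed, and let
$0<\eps\le LR^2/32$. We prove that adaptive randomized algorithms need
$\Omega(dK\log(1+S/K))$ values, where $S=\sqrt{LR^2/\eps}$ and
$K=\min\{\sqrt\kappa,d/\log(ed)\}$. Hence the minimax complexity is
$\Theta(d\sqrt\kappa\log(1+\sqrt{\mu R^2/\eps}))$ whenever
$2\le\kappa\le d^2/\log^2(ed)$. The constants are universal, and the dimension
stays fixed as $\eps\to0$. Without strong convexity,
$\Omega(d^2\log S/\log(ed))$ values are needed once $S\ge d$. Cutting-plane
methods therefore have the optimal dependence on accuracy, and their
dependence on dimension is optimal up to a factor $\log d$ that we do not
remove. The hard functions are not quadratic. They are glued from nested
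ellipsoids, and each ellipsoid poses a new linear system with a hidden
Wishart matrix. A rewinding argument extracts solutions of these systems from
any optimization algorithm, and a direct product theorem shows that their
costs add.
\end{abstract}

\section{Introduction}
Gradient-free methods for smooth convex minimization pay for dimension,
conditioning, and accuracy, and in the standard guarantees the three costs
multiply. Acceleration uses $O(d\sqrt\kappa\log(1/\eps))$ function values
\citep{NS2017}. Cutting planes use $O(d^2\log(1/\eps))$ values on smooth
functions, and $O(d^2\log d\,\log(1/\eps))$ values on arbitrary convex
functions \citep{Protasov1996}. We ask whether these products are necessary.

Recent lower bounds for exact values account for two factors at a time.
\citet{Kerger2026} and \citet{ZZQL2026} prove that nonsmooth minimization
needs $\Omega(d^2/\log d)$ values, for deterministic and randomized algorithms
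respectively. \citet{Wu2026} prove $\Omega(d\sqrt\kappa)$ for a restricted
range of condition numbers. The closest work is that of \citet{Dorn2026}. For
randomized algorithms they obtain $\Omega(d\min\{d,\sqrt\kappa\})$ from Wishart
quadratics and, separately, $\Omega(d\log(1/\eps))$ from nested balls. They
list the joint dependence on the three parameters as their first open problem.

None of these bounds excludes an additive complexity such as
$O(d^2+d\log(1/\eps))$. An algorithm of that kind would pay once to learn the
geometry and then gain each digit with $O(d)$ values. No quadratic family can
exclude it, because $(d+1)(d+2)/2$ values determine a quadratic. We show that
on the full class the geometric cost recurs at every scale.

\paragraph{Contributions.}
\emph{The product bound.} For $\kappa\ge2$ and $\eps\le LR^2/32$, we prove the
lower bound
\[
 \Omega\!\left(dK\log\Bigl(1+\frac SK\Bigr)\right),\qquad
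 K=\min\left\{\sqrt\kappa,\frac d{\log(ed)}\right\},\qquad
 S=\sqrt{\frac{LR^2}\eps}
\]
(Theorem~\ref{thm:main}). For $\kappa\le d^2/\log^2(ed)$ it determines the
minimax complexity up to universal constants at all of these accuracies
(Corollary~\ref{cor:match}). For larger $\kappa$, the upper and lower bounds
differ by a factor $O(\log(ed))$.

\emph{High accuracy without strong convexity.} Once $S\ge d$, smooth convex
minimization needs $\Omega(d^2\log S/\log(ed))$ values. An analogous bound
holds for general convex minimization on every convex body, at relative
accuracy below $1/(64d^4)$ (Corollaries~\ref{cor:high} and~\ref{cor:body}).

\emph{Stronger oracles.} When $K$ and $S/K$ exceed a universal constant, the
product bound holds even if one query returns the restriction of the objective
to a whole line (Theorem~\ref{thm:line}). This covers directional derivatives
and exact line searches.

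\emph{A direct product theorem.} For an unknown Wishart matrix with condition
number of order $k^2$, approximately solving $r$ systems costs $\Omega(rdk)$
linear measurements, provided that $k$ and $r$ are large and $r\le d/(16k)$.
Below that budget the success probability is at most $(C/r)^r$
(Theorem~\ref{thm:product}). The proof builds on the posterior identities of
\citet{Dorn2026}. Table~\ref{tab:bounds} summarizes the optimization bounds.

\begin{table}[t]
\centering
\caption{Exact-value bounds, with universal constants omitted.}
\label{tab:bounds}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}Xccc@{}}
\toprule
Class and range&Upper bound&Earlier lower bound&This paper\\
\midrule
Smooth, $2\le\kappa\le d^2/\log^2(ed)$, $\eps\le\mu R^2/32$
 &$d\sqrt\kappa\log\frac{\mu R^2}\eps$
 &$d\sqrt\kappa+d\log S$
 &$d\sqrt\kappa\log\frac{\mu R^2}\eps$\\
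Smooth convex, $S\ge\max\{d,\sqrt{32}\}$
 &$d^2\log S$&$d^2+d\log S$&$\dfrac{d^2\log S}{\log(ed)}$\\
Convex on a given body, relative accuracy $\eta\le1/(64d^4)$
 &$d^2\log(ed)\log\frac1\eta$&$d^2+d\log\frac1\eta$
 &$\dfrac{d^2\log(1/\eta)}{\log(ed)}$\\
\bottomrule
\end{tabularx}
\par\smallskip
\begin{minipage}{\linewidth}\footnotesize
The earlier lower bounds follow from \citet{Dorn2026}. The last upper bound is
due to \citet{Protasov1996}. The other two are recalled in
Section~\ref{sec:results}.
\end{minipage}
\end{table}

\section{Problem setting and the product lower bound}\label{sec:results}
We use the model of \citet{Dorn2026}. For $0\le\mu\le L$, the class $\Cl$
consists of the differentiable functions $f:\R^d\to\R$ such that
$f-\frac\mu2\|\cdot\|_2^2$ is convex, $\nabla f$ is $L$-Lipschitz, and some
minimizer has Euclidean norm at most $R$. An algorithm chooses its queries and
its output $\widehat x$ by total Borel maps of an independent seed and the
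earlier answers. It may query any point, and computation is not charged. It
must respect a fixed query budget and, on each member of the class, achieve
$f(\widehat x)-\min f\le\eps$ with probability at least $2/3$.

A \emph{value query} $x$ returns $f(x)$. A \emph{line query} $(x,v)$ returns
the function $t\mapsto f(x+tv)$, viewed as an element of $C(\R)$ with the
topology of locally uniform convergence. A value query is the case $v=0$. The
least sufficient budgets are denoted by $\Tval$ and $\Tline$, so that
$\Tline\le\Tval$. Logarithms are natural, $\kappa=\infty$ when $\mu=0$, and
\begin{equation}\label{eq:KS}
 S=\sqrt{LR^2/\eps},\qquad K=\min\{\sqrt\kappa,\ d/\log(ed)\}.
\end{equation}
The letters $c,C$ denote positive universal constants.

\begin{theorem}[Dimension--conditioning--accuracy lower bound]\label{thm:main}
For every $d\ge1$, $L,R>0$, $0\le\mu\le L/2$, and $0<\eps\le LR^2/32$,
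\[
 \Tval(\Cl)\ge c\,dK\log(1+S/K).
\]
\end{theorem}

For $S\le K$ the bound has order $dS$, which is known. Beyond that point, each
doubling of $S$ adds order $dK$ values, however small $\eps$ becomes. The new
content is the following statement, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Line queries]\label{thm:line}
There is a universal constant $C_0$ such that, whenever $K\ge C_0$ and
$S\ge C_0K$,
\[
 \Tline(\Cl)\ge c\,dK\log(S/K).
\]
The bound is forced by a fixed distribution of $C^\infty$ functions.
\end{theorem}

The corollaries use three facts from \citet[Theorem~2.1, Corollary~2.4, and
Appendix~C.2]{Dorn2026}. For $0\le\mu\le L$ and $0<\eps\le LR^2/32$,
\begin{equation}\label{eq:known}
 \frac d{4096}\min\{d,\sqrt\kappa,S\}\le\Tval(\Cl)
 \le C\min\{dS,\ d^2\log S\}.
\end{equation}
Both upper bounds are attained by deterministic finite-difference methods.

\begin{corollary}[Minimax complexity under strong convexity]\label{cor:match}
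If $2\le\kappa\le d^2/\log^2(ed)$, then for every $0<\eps\le LR^2/32$,
\[
 \Tval(\Cl)=\Theta\!\left(d\sqrt\kappa\,
 \log\Bigl(1+\sqrt{\mu R^2/\eps}\Bigr)\right).
\]
The upper bound holds for every finite $\kappa$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $K=\sqrt\kappa$. If
$\eps\ge\mu R^2/32$, the upper bound $CdS$ in \eqref{eq:known} has the required
order. Otherwise, run that method to accuracy $\mu R^2/32$. This takes
$O(d\sqrt\kappa)$ values, and by strong convexity the result is within $R/4$ of
the minimizer. Restart there with radius $R/4$. The error falls below $\eps$
after $O(\log(\mu R^2/\eps))$ restarts.
\end{proof}

\begin{corollary}[Large condition numbers]\label{cor:high}
Let $\max\{2,d^2\}\le\kappa\le\infty$ and $S\ge\max\{d,\sqrt{32}\}$. Then
\[
 c\,\frac{d^2\log S}{\log(ed)}\le\Tval(\Cl)\le C\,d^2\log S.
\]
\end{corollary}
\begin{proof}
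Here $K=d/\log(ed)$. If $S\ge(ed)^2$, then $\log(1+S/K)\ge\frac12\log S$ and
Theorem~\ref{thm:main} applies. Otherwise $\log S\le2\log(ed)$, and the lower
bound $d^2/4096$ in \eqref{eq:known} suffices.
\end{proof}

Two ranges remain. If $d/\log(ed)\le\sqrt\kappa\le d$, the upper bound of
Corollary~\ref{cor:match} is within a factor $O(\log(ed))$ of
Theorem~\ref{thm:main}. If $S\le d\le\sqrt\kappa$, the two sides of
\eqref{eq:known} match. Thus the complexity is determined up to $O(\log(ed))$
for all $\kappa\ge2$ and $\eps\le LR^2/32$, and the loss depends on neither
$\eps$ nor $\kappa$.

\begin{corollary}[General convex minimization]\label{cor:body}
Let $X\subset\R^d$ be a known convex body and let $0<\eta\le1/(64d^4)$. Suppose
that, for every continuous convex $f:X\to\R$, a value-query algorithm returns
with probability at least $2/3$ a point satisfying
$f(\widehat x)-\min_Xf\le\eta(\max_Xf-\min_Xf)$. Then its budget is at least
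$c\,d^2\log(1/\eta)/\log(ed)$.
\end{corollary}
\begin{proof}
By John's theorem we may assume that $X$ contains the unit ball and lies in the
concentric ball of radius $d$. A function in $\mathcal C^0_{d,1,1}$ attains its
global minimum in $X$ and oscillates on $X$ by at most $(d+1)^2/2\le2d^2$. The
algorithm therefore solves that class with $\eps=2d^2\eta$. For this accuracy,
$S^2\ge32d^2$ and $S^2\ge\eta^{-1/2}$. Apply Corollary~\ref{cor:high}.
\end{proof}

\begin{corollary}[Gradient queries in fixed dimension]\label{cor:gradient}
Under the hypotheses of Theorem~\ref{thm:line}, a randomized algorithm that
receives $f(x)$ and $\nabla f(x)$ needs $c\,K\log(S/K)$ queries.
\end{corollary}
\begin{proof}
The $d$ coordinate lines through $x$ determine $f(x)$ and $\nabla f(x)$.
\end{proof}

\section{Why every digit of accuracy has the same cost}\label{sec:mechanism}
Let $H$ be an unknown Wishart matrix with condition number of order $k^2$, and
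write $\|x\|_H^2=x^\top Hx$. One approximate solve with $H$ costs order $dk$
values. The direct way to repeat this cost is to insert a new matrix near the
minimizer. Convexity limits how fast the level sets can change shape, so a
replacement takes order $\log k$ halvings of the error. Charging one solve per
replacement therefore loses a factor $\log k$.

We charge many solves to each matrix. The objective is modified inside a chain
of nested ellipsoids of the norm $\|\cdot\|_H$, whose radii $\delta_j$ decrease
by a constant factor. The centers satisfy
\[
 c_j=c_{j-1}+\alpha\,\delta_{j-1}s_jH^{-1}u_j,
\]
where $u_j$ is a known multiple of the $j$th coordinate vector and $s_j$ is a
hidden sign. The cutoffs are functions of $\|x-c_j\|_H$, so they perturb the
Hessian by a fraction of $H$, whatever the conditioning. Moreover,
$H(c_j-c_0)$ is known once the signs are known. A value of the objective is
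then a function of one linear measurement of $H$ and of a few rounded offsets.

Entering the ellipsoids one after another need not reveal any $H^{-1}u_j$,
since the shift is smaller than the radius of the parent. We use the hidden
signs to recover these vectors. The algorithm cannot see $s_j$ before it enters
the parent. We rewind it to that moment, flip $s_j$, and let it find the other
child. The difference between the two entry points is an accurate multiple of
$H^{-1}u_j$. An algorithm that passes $r$ levels quickly thus solves a constant
fraction of $r$ linear systems.

The offsets are nonlinear functions of $H$, but they amount to only $O(r)$
bits, which a simulator can guess with probability $e^{-O(r)}$. This
contradicts the direct product theorem, whose success probability is
$(C/r)^r$. That theorem rests on a trace statistic of $H$. Each solved system
raises its posterior mean by order $k$, each measurement can compensate by
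order $1/d$, and its own fluctuations have order $k$.

One matrix supports order $d/k$ levels. When $k\le d/\log d$, these levels
amortize the $O(\log k)$ levels spent on replacing the matrix.

\section{Conclusion and open questions}\label{sec:conclusion}
For $2\le\kappa\le d^2/\log^2(ed)$ and $\eps\le LR^2/32$, restarted
acceleration with finite differences is optimal up to a universal constant.
For larger condition numbers and high accuracy, each digit costs between order
$d^2/\log d$ and order $d^2$ values.

We have not determined which of these two orders is correct.
Proposition~\ref{prop:limit} shows that the factor $\log d$ is not slack in the
analysis of Theorem~\ref{thm:line}. Our hard functions have Hessians that vary
slowly across level sets, and all such functions can be minimized at an
amortized cost of $O(d^2/\log d)$ line queries per digit. A second open
question is the analogous product bound for the coupling parameter of a
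saddle-point problem, in fixed dimension and at arbitrarily high accuracy.

\clearpage
\appendix
\section*{Guide to the appendices}
Appendix~\ref{app:product} proves the direct product theorem.
Appendix~\ref{app:family} constructs the hard functions.
Appendix~\ref{app:lower} combines the two and proves Theorems~\ref{thm:line}
and~\ref{thm:main}. Appendix~\ref{app:limit} gives the upper bound that limits
this construction, and Appendix~\ref{app:literature} records the origins of the
ideas and inputs.

\paragraph{Notation.}
We write $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius
norms, $\preceq$ for the semidefinite order, and
$\|Z\|_{L^\nu}=(\E|Z|^\nu)^{1/\nu}$.

\section{A direct product theorem for Wishart systems}\label{app:product}
Let $m$ and $r$ be integers, and assume throughout this appendix that
\begin{equation}\label{eq:range}
 k:=d/m\ge2400,\qquad r_0\le r\le m/16,
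\end{equation}
where $r_0\ge320$ is a sufficiently large universal constant. Put $n=d+m$ and
$g=m-1$. Let $W=G^\top G$, where $G\in\R^{n\times d}$ has independent standard
Gaussian entries. The density of $W$ on the positive-definite cone is
proportional to $\det(W)^{g/2}e^{-\tr W/2}$. Define
\[
 H=\frac W{5n},\qquad \lambda=\frac{m^2}{50n^2}\ge\frac1{200k^2},\qquad
 u_j=\sqrt{\frac m{20n}}\;e_j\quad(1\le j\le r).
\]
The \emph{validity event} $\mathcal V$ is the event that
\begin{equation}\label{eq:valid}
 \lambda I\preceq H\preceq I,\qquad
 \bigl(u_i^\top H^{-1}u_j\bigr)_{i,j\le r}\preceq I_r,\qquad
 \min_{j\le r}\|H^{-1}u_j\|_2\ge\frac1{36\sqrt\lambda}.
\end{equation}
A \emph{measurement} is a number $\tr(BW)$, where $B$ is a symmetric matrix
chosen by the algorithm.

\begin{theorem}[Direct product]\label{thm:product}
Assume \eqref{eq:range}. Consider a randomized algorithm that makes at most
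$10^{-5}rdk$ adaptive measurements and outputs a set
$\mathcal I\subseteq\{1,\dots,r\}$ and vectors $(y_j)_{j\in\mathcal I}$. Then
\[
 \Prob\left\{\mathcal V,\quad|\mathcal I|\ge\frac r4,\quad
 \|y_j-H^{-1}u_j\|_H\le\frac1{72}\ \text{ for all }j\in\mathcal I\right\}
 \le\left(\frac{C_1}r\right)^{r},
\]
where $C_1$ is a universal constant that does not depend on $r_0$.
\end{theorem}

\subsection{The external posterior identities}
\begin{proposition}[{\citealp[Theorem~B.1, Remark~B.4, Lemma~B.5]{Dorn2026}}]
\label{prop:posterior}
Let $\mathcal H$ consist of the seed and the answers to at most $q$ adaptively
chosen measurements of $W$. Put $A=\E[W\mid\mathcal H]/n$ and
$J=g\,\E[W^{-1}\mid\mathcal H]$. Then, almost surely,
\[
 A\preceq J^{-1},\qquad \tr(AJ)\ge d-2q/n.
\]
\end{proposition}

\subsection{Probability of the validity event}
\begin{lemma}[Validity]\label{lem:valid}
If $r_0$ is large enough, then $\Prob(\mathcal V)\ge1/2$.
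\end{lemma}
\begin{proof}
The first condition in \eqref{eq:valid} says that
$m^2I/(10n)\preceq W\preceq5nI$. For $m\ge64$ and $d\ge8m$, it has probability
at least $49/50$ \citep[Lemma~B.10]{Dorn2026}.

The inverse of the leading $r\times r$ block of $W^{-1}$ is a Schur complement
of $W$. It is therefore distributed as the Gram matrix of an $(m+r)\times r$
standard Gaussian matrix. By \citet[Theorem~II.13]{DS2001}, with probability at
least $1-e^{-m/32}$ the least singular value of that matrix is at least
$\sqrt{m+r}-\sqrt r-\sqrt m/4\ge\sqrt m/2$. The block is then at most
$(4/m)I_r$, which is the second condition.

Finally, $\|W^{-1}e_j\|_2^2$ has the law of $(1+U_1/U_2)/U_3^2$, where
$U_1,U_2,U_3$ are independent chi-square variables with $d-1$, $m+2$, and $m+1$
degrees of freedom \citep[Appendix~B.4]{Dorn2026}. Outside an event of
probability $3e^{-cm}$, we have $U_1\ge d/2$ and $U_2,U_3\le2m$. Then, since
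$d\ge n/2$,
\[
 \|H^{-1}u_j\|_2^2\ge25n^2\cdot\frac m{20n}\cdot\frac d{16m^3}
 \ge\frac1{1280\lambda}\ge\frac1{36^2\lambda}.
\]
A union bound over $j\le r$ completes the proof, because $m\ge16r\ge16r_0$.
\end{proof}

\subsection{Moments of the trace statistic}
\begin{lemma}[Trace fluctuations]\label{lem:moments}
Let $\Xi=\frac12\tr(W/n+gW^{-1})-d$. For every even integer $2\le\nu\le m/4$,
we have $\|\Xi\|_{L^\nu}\le Ck\sqrt\nu$.
\end{lemma}
\begin{proof}
The variable $\tr W$ is chi-square with $nd$ degrees of freedom, so
$\|\tr W/n-d\|_{L^\nu}\le C(\sqrt{\nu nd}+\nu)/n\le C\sqrt\nu$. It remains to
bound $Z=g\tr W^{-1}-d$.

By \citet[Proposition~10.4]{HMT2011}, for $t\ge1$,
\[
 \Prob\left\{\|W^{-1}\|_\op\ge\frac{e^2n}{(m+1)^2}\,t\right\}\le t^{-(m+1)/2}.
\]
Integrating this tail gives
$\bigl\|\|W^{-1}\|_\op\bigr\|_{L^\nu}\le2^{1/\nu}e^2n/m^2\le22k/m$. In
particular, $Z^\nu$ and $Z^{\nu-2}\tr W^{-2}$ are integrable.

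Let $\pi$ be the density of $W$, and let $\partial$ denote the derivative in
the direction of the identity matrix. Then $\partial\log\pi=Z/2$ and
$\partial Z=-g\tr W^{-2}$. A line in that direction meets the positive-definite
cone in a half-line. The function $Z^{\nu-1}\pi$ vanishes at its finite end,
because $g/2>\nu-1$, and decays exponentially at its infinite end. Integrating
$\partial(Z^{\nu-1}\pi)$ and using Fubini's theorem, we obtain
\[
 \E Z^\nu=2(\nu-1)\,\E\bigl[Z^{\nu-2}g\tr W^{-2}\bigr]
 \le2\nu\,\E\bigl[Z^{\nu-2}(Z+d)\|W^{-1}\|_\op\bigr].
\]
Write $z=\|Z\|_{L^\nu}$. H\"older's inequality gives
$z^2\le44\nu(k/m)(z+d)\le11kz+44\nu k^2$. Hence $z\le11k+7k\sqrt\nu$.
\end{proof}

\subsection{Solved systems raise the posterior trace}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $Y$ be the matrix with columns $y_j$, and put $\ell=|\mathcal I|$. After
the algorithm stops, measure all entries of $Y^\top WY$. This takes at most
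$r^2\le10^{-5}rdk$ further measurements, so the total is at most
$q=2\cdot10^{-5}rdk$. Define $\mathcal H$, $A$, and $J$ for this extended
history.

Let $\Pi$ be the orthogonal projection onto the range of $W^{1/2}Y$, and put
\[
 P=g\,W^{-1/2}\Pi W^{-1/2}=g\,Y(Y^\top WY)^\dagger Y^\top.
\]
The first expression shows that $P\preceq gW^{-1}$. The second shows that $P$
is $\mathcal H$-measurable and has rank at most $\ell$. Taking conditional
expectations gives $0\preceq P\preceq J$. Thus the $\ell$ largest eigenvalues
of $J$ have sum at least $\tr P$.

We now bound $\tr P$ on the event in the theorem. Put $z_j=H^{-1/2}u_j$. The
vector $H^{1/2}y_j$ lies in the range of $\Pi$, so $\|(I-\Pi)z_j\|_2\le1/72$
for $j\in\mathcal I$. By \eqref{eq:valid},
\[
 \|H^{-1/2}\Pi z_j\|_2\ge\|H^{-1}u_j\|_2-\frac1{72\sqrt\lambda}
 \ge\frac1{72\sqrt\lambda}.
\]
The second condition in \eqref{eq:valid} gives $\sum_jz_jz_j^\top\preceq I$.
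Since $g/(5n\lambda)=10gn/m^2\ge9k$,
\begin{equation}\label{eq:traceP}
 \tr P=\frac g{5n}\|H^{-1/2}\Pi\|_F^2
 \ge\frac g{5n}\sum_{j\in\mathcal I}\|H^{-1/2}\Pi z_j\|_2^2
 \ge\frac{\ell k}{600}.
\end{equation}

Let $b_1\ge\dots\ge b_d>0$ be the eigenvalues of $J$, and let $a_i>0$ be the
diagonal entries of $A$ in the corresponding eigenbasis.
Proposition~\ref{prop:posterior} gives $a_ib_i\le1$. Hence
$(a_i+b_i)/2-a_ib_i$ is nonnegative and is at least $b_i/2-1$. Summing over $i$
and using \eqref{eq:traceP}, we obtain
\[
 \tfrac12\tr(A+J)-\tr(AJ)\ge\sum_{i\le\ell}\Bigl(\frac{b_i}2-1\Bigr)
 \ge\ell\Bigl(\frac k{1200}-1\Bigr)\ge\frac{rk}{9600}.
\]
By the same proposition, the left-hand side is at most
$\E[\Xi\mid\mathcal H]+2q/n$, and $2q/n\le4\cdot10^{-5}rk$. The event in the
theorem therefore implies $\E[\Xi\mid\mathcal H]\ge10^{-5}rk$. Apply Markov's
inequality, the conditional Jensen inequality, and Lemma~\ref{lem:moments} with
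$\nu=2r$. The probability of the event is at most
$(10^5C\sqrt{2r}/r)^{2r}=(C_1/r)^r$.
\end{proof}

\section{The hard family of nested ellipsoids}\label{app:family}
\subsection{Gluing quadratics at a constant ratio of scales}
Fix a $C^\infty$ function $\phi:\R\to[0,1]$ that equals $1$ on $(-\infty,3]$
and $0$ on $[8,\infty)$. Let $\alpha\in(0,1/16]$ be a universal constant,
chosen in the proof below. Put $\rho=\alpha/288$ and $\delta_i=\rho^i\delta_0$,
where $\delta_0>0$.

We construct quadratic polynomials $Q_0,\dots,Q_N$, starting from a
positive-definite quadratic form $Q_0$. Suppose that $Q_i$ has Hessian
$H_i\succ0$ and minimizer $c_i$. Call a polynomial $p_i$ \emph{admissible} if,
in the variable $w=H_i^{1/2}(x-c_i)/\delta_i$,
\begin{equation}\label{eq:admissible}
 p_i=\delta_i^2\bigl(\beta_0+\langle\beta_1,w\rangle+\tfrac12w^\top B_2w\bigr),
 \qquad|\beta_0|,\ \|\beta_1\|_2,\ \|B_2\|_\op\le\alpha,
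\end{equation}
with $B_2$ symmetric. Given an admissible $p_i$, set
\begin{equation}\label{eq:next}
 \tau_i=\left\lfloor\frac{\min(Q_i+p_i)}{\delta_{i+1}^2}\right\rfloor,\qquad
 Q_{i+1}=Q_i+p_i-\tau_i\delta_{i+1}^2.
\end{equation}
Thus $0\le\min Q_i<\delta_i^2$ for every $i$. Define
\begin{equation}\label{eq:f}
 D_i=\{Q_i<8\delta_i^2\},\qquad
 F_j=Q_0+\sum_{i<j}p_i\,\phi(Q_i/\delta_i^2),\qquad f=F_N.
\end{equation}

\begin{lemma}[Nested ellipsoids]\label{lem:glue}
If $\alpha$ is small enough, then $f$ is $C^\infty$ and has the following
properties.
\begin{enumerate}
\item[(a)] $D_{i+1}\subset D_i\subseteq\{x:\|x-c_i\|_{H_i}<4\delta_i\}$,
$|\tau_i|\le3\rho^{-2}$, and $f=F_j$ outside $D_j$.
\item[(b)] $\frac12H_i\preceq\nabla^2f\preceq\frac32H_i$ on
$D_i\setminus D_{i+1}$. Also, $\nabla^2f=H_0$ outside $D_0$ and $\nabla^2f=H_N$
on $D_N$.
\item[(c)] $f-\min f\le9\delta_j^2$ on $D_j$, and $f-\min f\ge6\delta_j^2$
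outside $D_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the variable $w$ we have $Q_i/\delta_i^2=\vartheta+\|w\|_2^2/2$ with
$0\le\vartheta<1$. Hence $\|w\|_2<4$ on $D_i$. The polynomial $Q_i+p_i$ has
Hessian at least $(1-\alpha)H_i$, its minimizer satisfies $\|w\|_2\le2\alpha$,
and its minimum has absolute value at most $2\delta_i^2$. This bounds $\tau_i$.
It also shows that $\|w\|_2\le2\alpha+8\rho\le1$ on $D_{i+1}$, so
$\phi(Q_i/\delta_i^2)=1$ there. The regions are therefore nested, and
$F_j-Q_j$ equals a constant $\gamma_j$ on $D_j$. The terms of $f$ with $i\ge j$
vanish outside $D_j$, together with all their derivatives.

(b) Let $\Phi(w)=\phi(\vartheta+\|w\|_2^2/2)$, which is supported in
$\|w\|_2\le4$. Then $\nabla\Phi=\phi'w$ and
$\nabla^2\Phi=\phi'I+\phi''ww^\top$. On this support, the value, gradient, and
Hessian of $p_i/\delta_i^2$ in the variable $w$ have norm at most $13\alpha$.
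By the product rule, the value of $\Phi p_i/\delta_i^2$ and the operator norm
of its Hessian are at most $C_\phi\alpha$, where $C_\phi$ does not depend on
$d$. Choose $\alpha\le1/(2C_\phi)$. The $i$th term of $f$ then has absolute
value at most $\delta_i^2/2$, and its Hessian in $x$ lies between $-H_i/2$ and
$H_i/2$. Together with (a), this proves (b). In particular, $f$ is strongly
convex.

(c) We have $|f-F_j|\le\sum_{i\ge j}\delta_i^2/2\le\delta_j^2$. Hence
$f\ge\gamma_j-\delta_j^2$ on $D_j$ and $f(c_j)\le\gamma_j+2\delta_j^2$. On the
boundary of $D_j$, the function $f$ equals $\gamma_j+8\delta_j^2$. By
convexity, it is at most this value inside $D_j$ and at least this value
outside.
\end{proof}

\subsection{Shifts, switches, and epochs}
We use two kinds of admissible polynomials.

\paragraph{A shift.}
Suppose that $H_i=H$ satisfies \eqref{eq:valid}. For an index $j\le r$ and a
sign $s\in\{-1,1\}$, put
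\begin{equation}\label{eq:shift}
 \sigma_i=\left\lfloor\frac{\langle u_j,c_i\rangle}{\delta_i}\right\rfloor,
 \qquad
 p_i(x)=-\alpha\delta_is\,\bigl(\langle u_j,x\rangle-\sigma_i\delta_i\bigr).
\end{equation}
This polynomial is admissible because $\|H^{-1/2}u_j\|_2\le1$. It leaves the
Hessian unchanged and moves the center to
\begin{equation}\label{eq:center}
 c_{i+1}=c_i+\alpha\delta_is\,H^{-1}u_j.
\end{equation}
For every $x\in D_i$ we have $|\langle u_j,x-c_i\rangle|<4\delta_i$, so
\begin{equation}\label{eq:sigma}
 \bigl|\sigma_i-\lfloor\langle u_j,x\rangle/\delta_i\rfloor\bigr|\le4.
\end{equation}

\paragraph{A switch.}
Let the current Hessian be $H^-$, and let $H$ be a new matrix. Assume that both
lie between $\lambda I$ and $I$. Put $H(\theta)=(1-\theta)H^-+\theta H$. Then
\[
 \pm(H-H^-)\preceq I\preceq\frac{H(\theta)}\lambda,\qquad
 \pm(H-H^-)\preceq H+H^-\preceq\frac{H(\theta)}{\min\{\theta,1-\theta\}},
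\]
where the second chain is used only for $0<\theta<1$. Start from $\theta=0$.
When $H_i=H(\theta)$, take
\begin{equation}\label{eq:switch}
 \begin{gathered}
 \theta'=\min\bigl\{1,\ \theta+\alpha\max\{\lambda,\min\{\theta,1-\theta\}\}\bigr\},\\
 p_i(x)=\tfrac12(\theta'-\theta)\,(x-c_i)^\top(H-H^-)(x-c_i).
 \end{gathered}
\end{equation}
The two chains show that $p_i$ is admissible. It changes the Hessian to
$H(\theta')$, keeps the center, and satisfies $\min(Q_i+p_i)=\min Q_i$.

The parameter $\theta$ passes $\lambda$ within $O(1/\alpha)$ steps and then
grows geometrically up to $1/2$. After that, $1-\theta$ decreases geometrically
to $\lambda$, and $O(1/\alpha)$ further steps reach $\theta=1$. The number $h$
of levels in a switch therefore depends only on $\lambda$, and
\begin{equation}\label{eq:h}
 h\le C\log(e/\lambda)\le C_2\log(ed).
\end{equation}

\paragraph{The hard distribution.}
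Fix $m$ and $r$ as in \eqref{eq:range}, and a number $E\ge1$ of
\emph{epochs}. Independently for each epoch, draw a Wishart matrix $W$
conditioned on $\mathcal V$ and independent uniform signs $s_1,\dots,s_r$. Put
$H=W/(5n)$. The first epoch starts from $Q_0(x)=x^\top Hx/2$. Every later epoch
starts with a switch from the previous matrix to $H$. Each epoch then makes $r$
shifts, the $j$th of which uses $u_j$ and $s_j$. The total depth is
$N=Er+(E-1)h$. By Lemma~\ref{lem:glue}, every resulting function satisfies
\begin{equation}\label{eq:class}
 \tfrac\lambda2I\preceq\nabla^2f\preceq\tfrac32I,\qquad
 \|x^\star\|_2\le4\delta_0/\sqrt\lambda,
\end{equation}
where $x^\star\in D_0$ is its minimizer.

\section{Proof of the product lower bound}\label{app:lower}
\subsection{The cost of one epoch}
Fix an algorithm that makes $T$ line queries. Append its output as query number
$T+1$, with $v=0$. The \emph{entry time} of $D_i$ is the index of the first
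query whose line meets $D_i$, or $\infty$ if there is none. The \emph{entry
point} is the minimizer of $Q_i$ on that line, and it belongs to $D_i$. All
earlier lines miss $D_i$, so $f=F_i$ on them. Consequently, the entry time, the
entry point, and the history before the entry do not depend on
$p_i,p_{i+1},\dots$

The \emph{end time} of an epoch is the entry time of its last region. Its
\emph{start time} is the end time of the previous epoch, or $1$ for the first
epoch. Put $\bar q=10^{-6}rdk$. Call an epoch \emph{fast} if its end time is
finite and exceeds its start time by at most $\bar q$.

\begin{lemma}[Rewinding]\label{lem:epoch}
If $r_0$ is large enough, each epoch is fast with probability at most $1/10$.
\end{lemma}
\begin{proof}
Condition on the seed and on the matrices and signs of all earlier epochs.
These determine the start time, the history before it, and the center $o$ from
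which the epoch starts. For the first epoch, $o=0$. The matrix $W$ and the
signs $s$ of the current epoch keep their original law. Suppose, for a
contradiction, that the epoch is fast with conditional probability greater than
$1/10$.

\emph{Many sibling regions are reached quickly.}
Let $D^{(0)}$ be the region on which the first shift acts, let $D^{(j)}$ be the
region produced by the $j$th shift, and let $t_j$ be the entry time of
$D^{(j)}$. Then $t_j$ is a function of $(W,s_1,\dots,s_j)$. Several of these
times may coincide. Define
\[
 \chi_j=\mathbf1\{t_j<\infty\ \text{ and }\ t_j-t_{j-1}\le2\bar q/r\},
\]
and let $\chi_j'$ be the same function evaluated with $s_j$ replaced by $-s_j$.
In a fast epoch, $\sum_j\chi_j\ge r/2$.

The difference $\chi_j-\chi_j'$ depends only on $(W,s_1,\dots,s_j)$, is odd in
$s_j$, and has absolute value at most $1$. These differences are orthogonal, so
Chebyshev's inequality gives
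$\Prob\{\sum_j(\chi_j-\chi_j')>r/4\}\le16/r\le1/20$. Therefore the event
\[
 \mathcal G=\Bigl\{\text{the epoch is fast and }
 \textstyle\sum_j\chi_j'\ge r/4\Bigr\}
\]
has probability at least $1/20$.

\emph{Each pair of siblings solves a system.}
Suppose that $\mathcal G$ occurs and $\chi_j'=1$. Let $i$ be the level at which
the $j$th shift acts. Both choices of $s_j$ produce an entry point for
$D^{(j)}$. Call these points $x_j^+$ and $x_j^-$, according to the sign. By
\eqref{eq:center} and Lemma~\ref{lem:glue}(a),
\[
 \|x_j^\pm-c_i\mp\alpha\delta_iH^{-1}u_j\|_H<4\rho\delta_i.
\]
The unknown center cancels in the difference:
\begin{equation}\label{eq:extract}
 y_j=\frac{x_j^+-x_j^-}{2\alpha\delta_i}\qquad\text{satisfies}\qquad
 \|y_j-H^{-1}u_j\|_H\le\frac{4\rho}\alpha=\frac1{72}.
\end{equation}

\emph{Simulation by measurements and advice.}
We describe a simulator that knows the conditioned data, draws $s$ itself, and
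accesses $W$ through measurements. For a query $(x,v)$ it measures
\[
 (x-o)^\top W(x-o),\qquad(x-o)^\top Wv,\qquad v^\top Wv.
\]
These numbers determine the form $z\mapsto(z-o)^\top H(z-o)$ on the queried
line.

During the switch, the center is $o$, and the integers $\tau_i$ do not depend
on $W$, because $\min(Q_i+p_i)=\min Q_i$. The simulator therefore knows the
switch polynomials $p_i$ and $Q_{i+1}$ on the line. In the first epoch, it
likewise knows $Q_0$ on the line.

A shift adds an affine function that is known apart from the integers
$\sigma_i$ and $\tau_i$. It is needed only from the entry time of $D_i$ onward.
At that time the simulator knows the entry point of $D_i$. It then receives
three integers as advice: the difference in \eqref{eq:sigma} at that point, and
the value of $\tau_i$ for each of the two signs. All three have absolute value
at most $3\rho^{-2}$.

With this information the simulator processes a line level by level. It
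minimizes $Q_i$ on the line and so decides whether the line meets $D_i$. At the
first region $D_i$ that is missed, it returns the restriction of $F_i$, which
is the true answer. If the line meets the target region of the current run, the
simulator records the entry point and stops that run without answering.

The main run begins at the start time, has target $D^{(r)}$, and processes at
most $\bar q+1$ queries. Next, for each $j$ such that $D^{(j-1)}$ was entered,
the simulator returns to query $t_{j-1}$ and flips $s_j$. It then processes at
most $2\bar q/r+1$ queries, with the sibling of $D^{(j)}$ as target. This
rewinding is possible because, with its seed fixed, the algorithm is a known
function of the answers. The simulator outputs the indices for which both entry
points were found, together with the vectors \eqref{eq:extract}. Its number of
measurements is at most
\[
 3(3\bar q+r+1)\le10^{-5}rdk,
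\]
since $dk\ge6\cdot10^6$ under \eqref{eq:range}.

\emph{Removing the advice.}
There are $3r$ advice integers, each from a fixed set of size at most
$7\rho^{-2}$. Replace them by independent uniform guesses, and run the
simulator on an unconditioned Wishart matrix. Its answers are continuous
functions and the policies are total, so it is well defined for every guess and
every $W$. It always respects the measurement budget. By Lemma~\ref{lem:valid},
with probability at least $\frac12\cdot\frac1{20}\cdot(\rho^2/7)^{3r}$ the
events $\mathcal V$ and $\mathcal G$ occur and all guesses are correct. The
event in Theorem~\ref{thm:product} then occurs, so
\[
 \frac1{40}\Bigl(\frac{\rho^2}7\Bigr)^{3r}\le\Bigl(\frac{C_1}r\Bigr)^r.
\]
This is false for $r\ge r_0$ if $r_0>40C_1(7/\rho^2)^3$.
\end{proof}

\subsection{Choice of parameters}
\begin{proof}[Proof of Theorem~\ref{thm:line}]
Multiplying the objective, $\mu$, and $\eps$ by a common factor, we may assume
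that $L=3/2$. Put
\[
 m=\lceil32d/K\rceil,\qquad
 N_*=\left\lfloor\frac{\log(S/K)}{\log(1/\rho)}\right\rfloor,\qquad
 r=\min\{N_*,\lfloor m/16\rfloor\},\qquad
 \delta_0=\frac{R\sqrt\lambda}4.
\]
Since $d/K\ge\log(ed)\ge1$, we have $K/33\le k\le K/32$ and
$\lfloor m/16\rfloor\ge\log(ed)$. Also $d\ge K\ge C_0$ and $S/K\ge C_0$. Hence
\eqref{eq:range} holds when $C_0$ is large.

Take $E=1+\lfloor(N_*-r)/(r+h)\rfloor$ epochs, so that $N\le N_*$. If $r=N_*$,
then $Er=N_*$. Otherwise $r\ge\log(ed)$, and \eqref{eq:h} gives $h\le C_2r$ and
$N_*\le r+E(r+h)\le(2+C_2)Er$. In both cases,
\begin{equation}\label{eq:Er}
 Er\ge c\log(S/K).
\end{equation}

We have $\lambda\ge1/(200k^2)\ge5/K^2\ge5/\kappa$, so
$\lambda/2\ge3/(2\kappa)=\mu$. By \eqref{eq:class}, every function in the hard
distribution belongs to $\Cl$. Moreover,
\[
 6\delta_N^2\ge\frac38\lambda R^2\frac{K^2}{S^2}
 \ge\frac{15R^2}{8S^2}>\frac{3R^2}{2S^2}=\eps.
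\]
By Lemma~\ref{lem:glue}(c), an $\eps$-accurate output lies in $D_N$. On that
event all end times are at most $T+1$, and the durations of the epochs sum to
at most $T$.

Suppose that $T\le E\bar q/2$. An $\eps$-accurate output then forces at least
$E/2$ epochs to be fast. By Lemma~\ref{lem:epoch} and Markov's inequality, this
has probability at most $1/5$, which contradicts the success guarantee.
Therefore $T>E\bar q/2$, and \eqref{eq:Er} gives $T\ge c\,dK\log(S/K)$.
\end{proof}

\subsection{Small parameters}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $C_0\ge128$, and we note that $K\ge1$. If $K\ge C_0$ and
$S\ge C_0K$, apply Theorem~\ref{thm:line}.

If $S<C_0K$, then $K\log(1+S/K)\le C\min\{K,S\}$, and the lower bound in
\eqref{eq:known} suffices.

In the remaining case, $K<C_0$ and $S\ge128$. The class $\Cl$ contains
$\mathcal C^{L/2}_{d,L,R}$. For that class and $S\ge128$,
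\citet[Theorem~2.5]{Dorn2026} prove
$\Tval\ge\frac{3d}{4000}(1+2\log S/\log3)$. This is at least
$c\,dK\log(1+S/K)$.
\end{proof}

\section{A limitation of slowly varying Hessians}\label{app:limit}
Write $\Delta=f-\min f$. Call $f$ \emph{steady} if it is $C^2$, its Hessian is
positive definite everywhere, and
\[
 \nabla^2f(x)\preceq4\nabla^2f(y)\qquad\text{whenever}\quad
 \tfrac12\Delta(y)\le\Delta(x)\le2\Delta(y).
\]

\begin{proposition}[The cap $d/\log d$]\label{prop:limit}
Every function in the hard distribution is steady. For $\eps\le LR^2/32$, a
deterministic algorithm minimizes every steady member of $\Cl$ with
$O(d^2+d^2\log S/\log(ed))$ line queries.
\end{proposition}
\begin{proof}
For a hard function, let the level of a point be the largest $i$ for which it
lies in $D_i$, or $-1$ if there is none. By Lemma~\ref{lem:glue}(c), if two gaps
differ by a factor of at most two, the levels differ by at most one. Since
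$(1-\alpha)H_i\preceq H_{i+1}\preceq(1+\alpha)H_i$, part (b) shows that the two
Hessians differ by a factor of at most $3/(1-\alpha)\le4$.

The algorithm works in phases. At the first point $x_0$ of a phase, it obtains
$B=\nabla^2f(x_0)$ from $d(d+1)/2$ lines. It then repeats exact line searches
in the direction $-B^{-1}\nabla f(x)$, at a cost of $d+1$ queries each. Put
$j=\lceil\frac18\log_2(2d)\rceil$ and $\Gamma=4^{j+1}=O(d^{1/4})$. We may assume
that $\Delta(x_0)>0$. Steadiness gives
$B/\Gamma\preceq\nabla^2f\preceq\Gamma B$ on the set
$\Omega=\{2^{-j-1}\Delta(x_0)\le\Delta\le\Delta(x_0)\}$.

Suppose that the current iterate satisfies $\Delta(x)\ge2^{-j}\Delta(x_0)$. Let
$y$ be the point between $x$ and the minimizer with $\Delta(y)=\Delta(x)/2$.
The segment $[x,y]$ lies in $\Omega$, so
\[
 -\tfrac12\Delta(x)\ge\langle\nabla f(x),y-x\rangle+\frac{\|y-x\|_B^2}{2\Gamma}
 \ge-\frac\Gamma2\|\nabla f(x)\|_{B^{-1}}^2.
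\]
The next line search either reaches a gap below $2^{-j-1}\Delta(x_0)$ or moves
within $\Omega$. In the second case it decreases $f$ by at least
$\|\nabla f(x)\|_{B^{-1}}^2/(2\Gamma)\ge\Delta(x)/(2\Gamma^2)$. Thus
$2j\Gamma^2=O(\sqrt d\log(ed))$ searches divide the gap by $2^j$, and a phase
costs $O(d^2)$ queries. Starting from the origin, where $\Delta\le LR^2/2$, we
need $O(1+\log S/\log(ed))$ phases.
\end{proof}

For large $d$, $\kappa\ge d^2$, and $S\ge d^2$, the line-query complexity of
the steady subclass is therefore $\Theta(d^2\log S/\log d)$.

\section{Related models and proof dependencies}\label{app:literature}
\paragraph{Inputs from exact-value lower bounds.}
Proposition~\ref{prop:posterior} is the main external input. \citet{Dorn2026}
derive it from a matrix-weighted variance inequality in the framework of
\citet{CE2019}. They also introduce the defect $\frac12\tr(A+J)-\tr(AJ)$ and
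use its expectation to bound the largest eigenvalue of $J$. We bound many
eigenvalues at once and control high moments. Our shifts are modeled on their
nested spherical perturbations. The differences are that we nest in the unknown
Wishart metric, round the offsets, and replace the matrix between epochs. Their
lower bounds are used directly in the boundary cases of
Theorem~\ref{thm:main} and Corollary~\ref{cor:high}.

\paragraph{First-order and matrix--vector bounds.}
The idea of modifying a convex function in shrinking neighborhoods, so that a
fixed-dimensional bound grows with $\log(1/\eps)$, goes back to
\citet{NY1983}. \citet{DEM2026} prove that randomized algorithms need
$\Omega(\sqrt\kappa\log(1/\eps))$ matrix--vector products to solve
positive-definite systems; see also \citet{Shamir2026}. In those quadratic
results the dimension must grow with the accuracy, and a query returns a whole
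vector. We include Corollary~\ref{cor:gradient} for comparison and make no
priority claim for it.

\paragraph{Borrowed techniques.}
Rerunning an algorithm from a common history with a different hidden symbol is
the forking method of \citet{PS2000}. Removing advice by guessing, at a price
paid by a strong direct product theorem, is a standard step in time--space
lower bounds \citep{KSW2007}. The algorithm in Appendix~\ref{app:limit} reuses
one Hessian for many steps, as in Shamanskii's method and the lazy Hessian
methods of \citet{DCJ2023}.
\end{document}
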